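# Hidden Variables under Transition Dynamics Mismatch: One-Query Search and NP ⊆ DQP ⊆ CH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the class DQP of problems that can be solved efficiently by inspecting the history of a hidden variable during a quantum computation. Aaronson (2005) argued that searching $M$ items in this model takes $\Omega(M^{1/3})$ queries. His proof was later found to be flawed, and the question was left open. Treating the hidden variable as a learner that must match the state occupancies of an expert with different dynamics, we show that the bound is false: one query finds a unique marked item with certainty, and $\mathsf{NP}\subseteq\mathsf{DQP}$. We then develop a robust form of occupancy matching. This improves the upper bound on DQP from EXP to the counting hierarchy, and recovers the exponent $1/3$ when every query is a separate step. Finally, we show that Schrödinger's hidden-variable theory is not robust, which answers another question of Aaronson, and we construct a robust replacement.

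## 1 Introduction

A hidden-variable theory describes a quantum system by a classical random trajectory that has the correct distribution at every time. Aaronson [2] asked what one could compute by seeing the whole trajectory, and called the resulting class DQP. He showed that DQP contains statistical zero knowledge, that it lies in EXP, and that it can search $M$ items with $O(M^{1/3})$ queries. He also claimed a matching lower bound for search. This was the evidence that DQP is only slightly stronger than quantum computation and does not contain NP.

Aaronson, Bouland, Fitzsimons and Lee [3] later found an error in that lower bound. They proved lower bounds for other models and left the original one open. The difficulty is that the usual hybrid argument controls the distribution of the hidden variable at each time, but says little about its transitions.

Viano et al. [1] meet the same distinction in inverse reinforcement learning (IRL). Their learner has different dynamics from the expert and matches only the expert's state occupancy. Two of their ideas have parallels in our work. First, matching the same occupancy under different dynamics generally requires a different policy, which the flow constraints can force. Second, matching becomes robust when it is carried out against an opponent. A mixture of player and opponent matches the occupancy, and running the player alone costs little when the opponent rarely acts.

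We adopt their occupancy-matching viewpoint, with the quantum system as the expert and the hidden variable as the learner. Our contributions are as follows:

1. We refute the search lower bound. In every theory admitted by the model, one query suffices, and $\mathsf{NP}\subseteq\mathsf{DQP}$ (Section 3.2).
2. We show that the standard maximum entropy learner, which is Schrödinger's theory, is not robust. This was left open in [2] (Section 3.3).
3. We construct a theory that is indifferent, robust and product commutative, a combination of axioms left undecided in [2] (Section 4.2).
4. We prove the $\Omega(M^{1/3})$ bound on queries plus steps when each query is a separate step (Section 4.3).
5. We place DQP in the counting hierarchy, and hence in PSPACE (Section 4.4).

## 2 Problem Setup

This section recalls the model of [2] in the language of occupancy matching. For vectors and matrices, $\|\cdot\|_\infty$ is the largest modulus of an entry and $\|\cdot\|_1$ is the sum of the moduli.

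### 2.1 Learner and Expert

The expert is an $N$-dimensional quantum system with a fixed basis, a density matrix $\rho$ and a unitary $U$. Its *state occupancies* before and after $U$ are
$$p_i:=\rho_{ii},\qquad q_j:=(U\rho U^\dagger)_{jj}.$$
A *partial coupling* of $(p,q)$ is a nonnegative matrix with row sums at most $p$ and column sums at most $q$. It is a *coupling* if equality holds throughout.

A *hidden-variable theory* assigns a coupling $P(\rho,U)$ to every pair $(\rho,U)$, in every dimension. The hidden variable, our learner, follows the policy $\pi(j\mid i)=P(i,j)/p_i$. Rows with $p_i=0$ are never used.

### 2.2 Axioms

For $\tau\ge0$, let $G_\tau(U)$ be the bipartite graph on $N$ inputs and $N$ outputs that joins input $i$ to output $j$ when $|U_{ji}|>\tau$. Its connected components are the *$\tau$-cells*. For a cell $C$, we write $p(C)$ for the sum of $p$ over its inputs and $q(C)$ for the sum of $q$ over its outputs.

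- **Indifference.** $P(i,j)=0$ unless $i$ and $j$ lie in the same $0$-cell.
- **Robustness.** For every polynomial $r$ there is a polynomial $r'$ such that, for all $N$, we have $\|P(\rho,U)-P(\tilde\rho,\tilde U)\|_\infty\le1/r(N)$ whenever $\|\rho-\tilde\rho\|_\infty$ and $\|U-\tilde U\|_\infty$ are at most $1/r'(N)$.
- **Product commutativity.** On a pure product state, the joint law of the initial and final hidden values does not depend on the order in which $U_A\otimes I$ and $I\otimes U_B$ are applied.

A set of basis states is *invariant* if $U$ preserves its span, that is, if it is a diagonal block of $U$. Indifference implies that the hidden variable never enters or leaves an invariant set. Our algorithms use only this consequence, so all results also hold if it is taken as the definition of indifference.

### 2.3 Histories and Search

Let $U_1,\dots,U_T$ be quantum circuits, called *steps*, applied in turn to $|0\cdots0\rangle$. We use Hadamard, phase, NOT, CNOT and Toffoli gates. Applying a theory once per step gives a Markov chain $(v_0,\dots,v_T)$, the *history*.

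A language is in **DQP** if a deterministic polynomial-time machine decides it as follows. The machine writes down one sequence of steps, receives one sampled history, and answers. On all sufficiently long inputs, it must be correct with probability at least $2/3$ under every indifferent and robust theory. We write $\mathsf{DQP}^*\supseteq\mathsf{DQP}$ for the variant in which "sufficiently long" may depend on the theory.

In the search problem, $M=2^m$ and $f:\{0,1\}^m\to\{0,1\}$ is an oracle. We write $f_x$ for the function whose only marked item is $x$. Steps may contain query gates $|u,b\rangle\mapsto|u,b\oplus f(u)\rangle$, and the machine may also query $f$ classically. The total number of queries is $Q$.

## 3 Occupancy Matching under Transition Dynamics Mismatch

This section examines how the learner's transitions react to a change in the dynamics. The proofs are in Appendix B.

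### 3.1 Existence of Solution

We start from the fact that the matching problem is feasible. This is a weak form of the flow theorem of [2].

**Lemma 1.** *For every $(\rho,U)$ there is a coupling $F$ of $(p,q)$ such that $F(i,j)=0$ whenever $U_{ji}=0$.*

### 3.2 Equal Occupancies with Disjoint Transitions

Next we build $M$ dynamics that produce identical occupancies but force pairwise disjoint sets of transitions. Identify $\{0,1\}^m$ with the field $\mathbb F_M$. For $x\in\mathbb F_M$, define
$$L_x:=\{(t,xt):t\in\mathbb F_M\}\subseteq\{0,1\}^{2m},\qquad R_x:=H^{\otimes2m}\Big(I-2\sum_{z\in L_x}|z\rangle\langle z|\Big)H^{\otimes2m}.$$
Let $L_x^\perp$ be the orthogonal complement of $L_x$ for the dot product modulo 2. Let $\beta(y)$ be the last bit of $y\in\{0,1\}^{2m}$, and let $\psi_b$ be the uniform superposition over $\{y:\beta(y)=b\}$.

**Lemma 2.** *For every $x$:*

1. *each coset of $L_x^\perp$ is invariant under $R_x$;*
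2. *$R_x\psi_0=-\psi_1$;*
3. *$x$ can be computed in polynomial time from any $w\in L_x^\perp$ with $\beta(w)=1$.*

By part 2, the quantum states before and after $R_x$ carry no information about $x$. To match their occupancies, however, the learner has to flip its last bit. By part 1 it must do so within a coset of $L_x^\perp$, and by part 3 any such move reveals $x$. Membership in $L_x$ can be tested with one query, which gives the following.

**Theorem 1.** *There is an algorithm with two steps of size $\mathrm{poly}(m)$ and a single query to $f_x$ that outputs $x$ with probability 1 under every indifferent theory.*

The same circuit works when the oracle is replaced by a formula. Combining it with the isolation lemma of Valiant and Vazirani [4] gives an unrelativized statement.

**Theorem 2.** $\mathsf{NP}\cup\mathsf{coNP}\subseteq\mathsf{DQP}$.

### 3.3 Sensitivity of the Maximum Entropy Learner

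Schrödinger's theory [2, 5] starts from the matrix $(|U_{ji}|)$ and alternately rescales its rows and columns to fit $p$ and $q$. By Lemma 1 and Csiszár's theorem on iterative scaling [6], the limit is
$$P^{\mathrm{Sch}}(\rho,U)=\arg\min_P\ \sum_{i,j}P(i,j)\log\frac{P(i,j)}{|U_{ji}|},\tag{1}$$
where $P$ ranges over the couplings in Lemma 1. This is a one-step analogue of the maximum entropy program in [1].

The theory is indifferent and product commutative. Aaronson left its robustness open, and noted that a positive answer would complete his account of which axioms are compatible. The answer is negative.

**Theorem 3.** *For every even $N\ge4$ there are a pure state $\rho$ and unitaries $U_\theta$, $0\le\theta\le1/2$, such that $\|U_\theta-U_0\|_\infty\le\theta$ and*
$$\|P^{\mathrm{Sch}}(\rho,U_\theta)-P^{\mathrm{Sch}}(\rho,U_0)\|_\infty\ \ge\ \frac{\theta^{2/N}}{4N}.$$
*In particular, a mismatch of $2^{-N/2}$ moves an entry by at least $1/(8N)$, so Schrödinger's theory is not robust.*

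In the example, the flow constraints force a current along a long path. The mismatch closes the path into a cycle, and the learner gains entropy by using the new edge.

## 4 Robust Occupancy Matching

This section introduces an opponent and derives limits on the power of hidden variables. The proofs are in Appendix C.

### 4.1 Robust Formulation

We ask the learner to cope with the worst dynamics near $U$, a requirement similar to that of [1]. An opponent of strength $\tau$ may replace $U$ by any matrix within $\|\cdot\|_\infty$-distance $\tau$. Its most restrictive choice deletes all entries of modulus at most $\tau$, which confines the learner to the $\tau$-cells.

Given occupancies $a,b\ge0$, the learner can then match a mass of at most $\min\{a(C),b(C)\}$ in a cell $C$. Among the partial couplings that do so, the log-sum inequality shows that the one of least relative entropy to $a\otimes b$ is
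$$W(i,j)=\frac{a_ib_j}{\max\{a(C),b(C)\}}\quad\text{for }i,j\text{ in the same }\tau\text{-cell }C.\tag{2}$$
All other entries are zero, and $0/0:=0$. Algorithm 1 passes the unmatched mass to successively weaker opponents.

> **Algorithm 1: Robust occupancy matching**
>
> **Input:** unitary $U$, opponent strength $\sigma>0$, vectors $a^0,b^0\ge0$
>
> Draw $\xi$ uniformly from $[1,2]$.
>
> **For** $k=0,1,2,\dots$ **until** $a^k=0$:
> 1. Set $\tau_k=\xi\sigma2^{-k}$.
> 2. Compute $W_k$ from $(a^k,b^k,\tau_k)$ by (2).
> 3. Subtract the row and column sums of $W_k$ from $a^k$ and $b^k$ to obtain $a^{k+1}$ and $b^{k+1}$.
>
> **Output:** $\mathbb E_\xi\sum_kW_k$

We define $P^{\mathrm{rob}}(\rho,U)$ as the output for $(a^0,b^0)=(p,q)$ and $\sigma=N^{-3}$.

### 4.2 Existence and Robustness of Solution

A weak opponent leaves little mass unmatched.

**Lemma 3.** *For every $(\rho,U)$ and $\tau\ge0$, we have $\sum_C(p(C)-q(C))_+\le N\tau$, where $C$ ranges over the $\tau$-cells.*

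Thus only the first few rounds matter. Since $\xi$ is random, a small mismatch is unlikely to change the cells in those rounds.

**Theorem 4.** *$P^{\mathrm{rob}}$ is an indifferent, product commutative and robust theory. If $\|\rho-\tilde\rho\|_\infty\le\eta$ and $\|U-\tilde U\|_\infty\le\eta$, then*
$$\|P^{\mathrm{rob}}(\rho,U)-P^{\mathrm{rob}}(\tilde\rho,\tilde U)\|_1\le28N^5\sqrt\eta .$$

### 4.3 Search with Isolated Queries

In Theorem 1 the query sits inside a larger step and changes its cells. Say that an algorithm has *isolated queries* if each step is either free of queries or a single query gate. In this case the oracle affects the learner mainly through the occupancies.

**Theorem 5.** *Suppose that an algorithm with $T\ge1$ steps, $Q\ge1$ queries and isolated queries distinguishes $f\equiv0$ from every $f_x$ with error at most $1/3$ under $P^{\mathrm{rob}}$. Then $TQ^2\ge M/726$. In particular, $T+Q=\Omega(M^{1/3})$.*

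The proof uses a stability bound for (2) in Hellinger distance that does not depend on the dimension. The exponent $1/3$ is the one achieved by the search algorithm of [2].

### 4.4 Simulation via Player and Opponent

To simulate a DQP machine, we may choose the theory. Exact matching is a flow problem of exponential size, so we split the learner into a mixture resembling that of [1]. A *player* that is easy to compute matches almost all of the occupancy, an *opponent* moves the remaining mass, and only the player is simulated. The next lemma shows that such a mixture is a legitimate theory.

**Lemma 4.** *Let $(\rho_t,U_t)$ be finitely many distinct pairs of the same dimension. Let $W_t$ be partial couplings of their occupancies, supported within the $0$-cells of $U_t$. For every $\epsilon\in(0,1)$ there is an indifferent and robust theory with $P(\rho_t,U_t)\ge(1-\epsilon)W_t$ entrywise for all $t$.*

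Our player uses a soft-max policy over graph distances, which changes little between neighboring vertices. Recall that the counting hierarchy is $\mathsf{CH}=\mathsf{PP}\cup\mathsf{PP}^{\mathsf{PP}}\cup\cdots\subseteq\mathsf{PSPACE}$.

**Theorem 6.** $\mathsf{DQP}\subseteq\mathsf{CH}$ *and* $\mathsf{DQP}^*\subseteq\mathsf{PSPACE}$.

## 5 Related Work

The model and its axioms are due to Aaronson [2], whose "juggle" subroutine already uses indifference to force moves of the hidden variable. Aaronson et al. [3] proved a search lower bound for a modified hidden-variable model. They also proved an $\Omega(M^{1/4})$ bound for computation with non-collapsing measurements, which Miloschewsky and Podder [7] improved to $\Omega(M^{1/3})$. These bounds concern different models and do not conflict with Theorem 1. We know of no earlier resolution of the search problem for DQP, and of no upper bound on this class below EXP.

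From Viano et al. [1] we take the viewpoint of state-only matching under mismatch. Our worst-case formulation and our split into player and opponent resemble theirs. Their split builds on action-robust reinforcement learning [8]. We do not invoke their theorems.

Several other ingredients are borrowed. Lemma 2 uses the Fourier duality behind Simon's algorithm [9], and $R_x$ acts on each coset as Grover's diffusion [10], up to sign. Functions of the form $f(s/t)$ go back to Dillon [11]. For $\tau=0$, rule (2) is the theory of Dieks [12], which is not robust [2]. Matching from fine to coarse cells of a random hierarchy is familiar from earthmover approximations [13]. The weights in the proof of Theorem 6 are related to the exponential clustering of [14].

## 6 Conclusions

We settled the search problem for hidden-variable histories. One query suffices in the original model, while $\Omega(M^{1/3})$ queries plus steps are needed when queries are isolated. We also proved $\mathsf{NP}\subseteq\mathsf{DQP}\subseteq\mathsf{CH}$, showed that Schrödinger's theory is not robust, and constructed a robust theory that is indifferent and product commutative. We have not determined the exact position of DQP between NP and CH.

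## A Appendix Structure

- Appendix B proves the statements of Section 3: Lemmas 1 and 2, and Theorems 1–3.
- Appendix C proves the statements of Section 4: Lemmas 3 and 4, and Theorems 4–6.

Throughout, $\Pi_A$ is the projector onto the basis states in $A$.

## B Further Details of Section 3

### B.1 Proof of Lemma 1

Let $A$ be a set of inputs and $\Gamma(A)$ its neighborhood in $G_0(U)$. The unitary maps the span of $A$ into the span of $\Gamma(A)$, so $U\Pi_AU^\dagger\preceq\Pi_{\Gamma(A)}$. Taking the trace against $U\rho U^\dagger$ gives $p(A)\le q(\Gamma(A))$. By the weighted form of Hall's theorem, these inequalities give a coupling supported on the edges of $G_0(U)$. ∎

### B.2 Proof of Lemma 2

The set $L_x$ is an $\mathbb F_2$-subspace of size $M$. Therefore
$$\langle y'|R_x|y\rangle=\mathbf 1[y=y']-\frac2{M^2}\sum_{z\in L_x}(-1)^{z\cdot(y+y')}=\mathbf 1[y=y']-\frac2M\,\mathbf 1[y+y'\in L_x^\perp].$$
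This proves part 1.

Let $A_x$ be the binary matrix of multiplication by $x$. Then
$$L_x^\perp=\{(A_x^\top w_2,\,w_2):w_2\in\{0,1\}^m\}.$$
Hence every coset has $M/2$ elements with $\beta=0$ and $M/2$ with $\beta=1$. If $c$ is the nonzero amplitude of $\psi_0$, then $R_x$ subtracts $\frac2M\cdot\frac M2\cdot c=c$ from every amplitude. This proves part 2.

For part 3, write $w=(w_1,w_2)$, so that $w_2\ne0$. The equation $A_x^\top w_2=w_1$ is $\mathbb F_2$-linear in $x$. Its solution is unique, because $A_x-A_{x'}=A_{x-x'}$ is invertible for $x\ne x'$. Gaussian elimination finds it. ∎

### B.3 Proof of Theorem 1

Define
$$g_f(t,s):=\begin{cases}f(s/t)&t\ne0,\\ 1&t=s=0,\\ 0&t=0,\ s\ne0.\end{cases}$$
For $f=f_x$, this is the indicator of $L_x$. The phase $(-1)^{g_f(t,s)}$ can be applied exactly with one query:

1. Reversibly compute $b=\mathbf 1[t\ne0]$, $c=\mathbf 1[t=s=0]$ and $u=s/t$ into zeroed ancillas, with $u=0$ if $t=0$.
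2. Apply $H$ to $b$, query $(u,b)$, and apply $H$ to $b$ again. This multiplies the basis state by $(-1)^{bf(u)}$.
3. Apply the phase $(-1)^c$ and undo the first operation.

Let $U_2$ be this circuit conjugated by $H^{\otimes2m}$ on the main register. Then $U_2(\phi\otimes|0\rangle)=(R_x\phi)\otimes|0\rangle$ for every $\phi$. By Lemma 2, each set $(y+L_x^\perp)\times\{0\}$ is invariant under $U_2$.

Let $U_1$ prepare $\psi_0\otimes|0\rangle$ with $2m-1$ Hadamard gates. The state after $U_2$ is $-\psi_1\otimes|0\rangle$. Since the history matches the occupancies, with probability 1 we have $v_1=(y,0)$ and $v_2=(y',0)$, where $\beta(y)=0$ and $\beta(y')=1$. Indifference gives $y+y'\in L_x^\perp$. Part 3 of Lemma 2 recovers $x$ from $y+y'$. ∎

### B.4 Proof of Theorem 2

We use the following result of [4]. From a formula $\varphi$ in $m$ variables and a seed $r$ of polynomial length, one can compute in polynomial time a circuit $f_r$ all of whose solutions satisfy $\varphi$. If $\varphi$ is satisfiable, then $f_r$ has exactly one solution for an $\Omega(1/m)$ fraction of seeds. Call these seeds *good*.

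One trial has three steps:

1. $U_1$ prepares a uniform superposition of seeds, tensored with $\psi_0\otimes|0\rangle$.
2. $U_2$ applies $H^{\otimes2m}$, the phase $(-1)^{g_{f_r}(t,s)}$, and $H^{\otimes2m}$. It only reads the seed, and it returns zeroed ancillas to zero.
3. $U_3=(U_2U_1)^{-1}$.

The seed in $v_1=(r,y,0)$ is uniform. Suppose that it is good, with $f_r=f_x$. On the sector with seed $r$ and zeroed ancillas, $U_2$ acts as $R_x$. Hence $\{r\}\times(y+L_x^\perp)\times\{0\}$ is invariant, and the output state in this sector is proportional to $\psi_1$. As in Appendix B.3, the pair $(v_1,v_2)$ yields $x$.

The machine submits $O(m)$ consecutive trials as one sequence. After each trial the hidden variable is $0\cdots0$ with certainty, so the trials are independent by the Markov property. The machine accepts if some trial yields an assignment that satisfies $\varphi$. It never accepts an unsatisfiable formula, and it accepts a satisfiable one with probability at least $2/3$. Thus $\mathsf{NP}\subseteq\mathsf{DQP}$, and DQP is closed under complement by definition. ∎

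### B.5 Proof of Theorem 3

Let $N=2n$. Define the sets
$$I_k=\{2k-1,2k\}\ \ (1\le k\le n),\qquad O_k=\{2k,2k+1\}\ \ (1\le k<n),\qquad O_0=\{1\},\qquad O_n=\{2n\}.$$
Let $V$ apply a Hadamard matrix on each $I_k$. Let $V_\theta$ apply a Hadamard matrix on each of $O_1,\dots,O_{n-1}$ and a rotation by $\theta$ on $\{1,2n\}$. Put $U_\theta=V_\theta V$, so that $\|U_\theta-U_0\|_\infty\le\theta$. Let $\rho$ be the pure state $V^{-1}\big(n^{-1/2}\sum_k|2k\rangle\big)$. Write $P$ and $\tilde P$ for the solutions of (1) at $U_0$ and $U_\theta$, where $\theta>0$.

**The flow at $U_0$.** Inputs in $I_k$ are adjacent only to outputs in $O_{k-1}\cup O_k$. Moreover, $q(O_0)=0$ and $p(I_k)=q(O_k)=1/n$ for $k\ge1$. By induction on $k$, the coupling $P$ sends all the mass of $I_k$ to $O_k$. We can therefore choose $i_k\in I_k$ and $j_k\in O_k$ with $P(i_k,j_k)\ge1/(4n)$. With $j_0:=j_n=2n$, we also have $P(i_k,j_{k-1})=0$ for $1\le k\le n$.

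**The flow at $U_\theta$.** Let $\delta=\|\tilde P-P\|_\infty$. We may assume $\delta<1/(8n)$, since otherwise the claim holds. Then $\tilde P(i_k,j_k)\ge1/(8n)$ and $\tilde P(i_k,j_{k-1})\le\delta$.

The modulus of the entry of $U_\theta$ is $\sin\theta/\sqrt2$ for the transition $(i_1,j_0)$ and $\cos\theta/\sqrt2$ for $(i_n,j_n)$. It is $1/2$ for the other $2n-2$ transitions under consideration.

Moving a small common amount from every $(i_k,j_k)$ to $(i_k,j_{k-1})$ preserves feasibility in (1). At the minimizer, the derivative in this direction is nonnegative. Exponentiating this condition gives
$$(8n\delta)^n\ \ge\ \prod_{k=1}^n\frac{\tilde P(i_k,j_{k-1})}{\tilde P(i_k,j_k)}\ \ge\ \prod_{k=1}^n\frac{|(U_\theta)_{j_{k-1}i_k}|}{|(U_\theta)_{j_ki_k}|}=\tan\theta\ \ge\ \theta .$$
Hence $\delta\ge\theta^{1/n}/(8n)$. ∎

## C Further Details of Section 4

### C.1 Proof of Lemma 3

Give each cell the sign $+1$ if $p(C)\ge q(C)$ and $-1$ otherwise. Let $D$ and $D'$ be the diagonal matrices carrying these signs on inputs and outputs, respectively. Then
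$$\sum_C|p(C)-q(C)|=\operatorname{Tr}\rho\,(D-U^\dagger D'U)\le\|UD-D'U\|_{\mathrm{op}}.$$
The entries of $UD-D'U$ vanish within cells and have modulus at most $2\tau$ elsewhere. Its operator norm is therefore at most $2N\tau$. The differences $p(C)-q(C)$ sum to zero, so their positive parts sum to at most $N\tau$. ∎

### C.2 Proof of Theorem 4

For later use, we analyze Algorithm 1 for any $\sigma>0$ and any *admissible* input. By this we mean $0\le a^0\le p$, $0\le b^0\le q$, and $a^0(C)-b^0(C)=p(C)-q(C)$ for every $2\sigma$-cell $C$. The input $(p,q)$ is admissible.

**Marginals and indifference.** Cells only merge as $\tau$ decreases, and each round removes equal mass from the two sides of each cell. Hence $a^k(C)-b^k(C)=p(C)-q(C)$ for every $\tau_k$-cell. Round $k$ exhausts the lighter side of every cell, so Lemma 3 gives
$$\|a^{k+1}\|_1=\|b^{k+1}\|_1=\sum_C(p(C)-q(C))_+\le N\tau_k.\tag{3}$$
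Once $\tau_k$ is below the smallest nonzero modulus in $U$, the cells are the $0$-cells and the sum vanishes. The algorithm thus ends with a coupling of $(a^0,b^0)$. This coupling is indifferent because each $\tau$-cell lies in a $0$-cell.

**Stability of one round.** Fix a cell and restrict $a,b$ to it. Suppose $a(C)\ge b(C)$ and $a(C)>0$, and put $\hat a=a/a(C)$ and $c=b(C)/a(C)\le1$. Then $W=\hat a\otimes b$, and the remaining pair is $(a-b(C)\hat a,\,0)$.

The partial derivatives of $W$ in $a_i$ and $b_j$ are $(e_i-\hat a)\otimes b/a(C)$ and $\hat a\otimes e_j$, of $\ell_1$-norm at most 2. Those of $a-b(C)\hat a$ are $(1-c)e_i+c\hat a$ and $-\hat a$, of $\ell_1$-norm 1.

The case $b(C)\ge a(C)$ is symmetric, and both maps are continuous. Integrating along segments shows that, for fixed cells, $W$ is 2-Lipschitz and the remaining pair is 1-Lipschitz in $(a,b)$, in the $\ell_1$-norm.

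**Robustness.** Consider admissible inputs for $(\rho,U)$ and $(\tilde\rho,\tilde U)$, with $\|U-\tilde U\|_\infty\le\eta$ and $0<\eta\le1$. Let $\Delta=\|a^0-\tilde a^0\|_1+\|b^0-\tilde b^0\|_1$. Run both with the same $\xi$, and put $K=\lceil\frac12\log_2(1/\eta)\rceil$.

The cells in round $k$ can differ only if $\tau_k$ lies between $|U_{ji}|$ and $|\tilde U_{ji}|$ for some entry. This has probability at most $N^2\eta2^k/\sigma$. So the cells differ in some round $k\le K$ with probability at most $2^{K+1}N^2\eta/\sigma$. In that event, the two sums $\sum_kW_k$ differ by at most 2.

Otherwise, rounds $0,\dots,K$ contribute a difference of at most $2(K+1)\Delta$. By (3), the later rounds contribute at most $4N\sigma2^{-K}$. Since $K+1\le2^K\le2/\sqrt\eta$ and $2^{-K}\le\sqrt\eta$, the outputs differ in $\ell_1$ by at most
$$\frac{4\Delta}{\sqrt\eta}+4N\sigma\sqrt\eta+\frac{8N^2\sqrt\eta}{\sigma}.\tag{4}$$

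For $P^{\mathrm{rob}}$, we have $\|p-\tilde p\|_1\le N\eta$ and
$$\|q-\tilde q\|_1\le\|\rho-\tilde\rho\|_{\mathrm{tr}}+2\|U-\tilde U\|_{\mathrm{op}}\le(N^{3/2}+2N)\eta .$$
Thus $\Delta\le4N^2\eta$. With $\sigma=N^{-3}$, expression (4) is at most $28N^5\sqrt\eta$. For $\eta>1$ the bound is trivial.

**Product commutativity.** Let $\rho=\rho_A\otimes\rho_B$. The graph $G_\tau(U_A\otimes I)$ consists of one copy of $G_\tau(U_A)$ for each basis state $b$ of the second system. On that copy, the occupancies are those of $(\rho_A,U_A)$ multiplied by $(\rho_B)_{bb}$.

Rule (2) is homogeneous of degree one. Hence the learner keeps its second coordinate and moves its first by a policy $\pi_A$ that depends only on $\rho_A$, $U_A$ and $N$. The same holds with the two systems exchanged. Both orders therefore give the policy $\pi_A\otimes\pi_B$. ∎

### C.3 Proof of Theorem 5

For nonnegative arrays, let $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. The function $h^2$ is jointly convex and homogeneous of degree one, hence subadditive, and it is at most $\|\mu\|_1+\|\nu\|_1$. For distributions, $h$ bounds the total variation distance. For the occupancies of two pure states, $h$ is at most the Euclidean distance between the states.

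We also use the subadditivity theorem of [15]. If two Markov chains have the same deterministic start, path laws $\Omega,\tilde\Omega$, and laws $P_t,\tilde P_t$ for $(v_{t-1},v_t)$, then
$$h^2(\Omega,\tilde\Omega)\le\sum_{t=1}^Th^2(P_t,\tilde P_t).\tag{5}$$

**Stability for fixed dynamics.** On a cell, put $s=\sqrt a$ and $r=\sqrt b$. Rule (2) reads
$$\sqrt W=\frac{s\otimes r}{\max\{\|s\|_2,\|r\|_2\}}.$$
For fixed $r\neq0$, this is the projection of $s$ onto the ball of radius $\|r\|_2$, tensored with a unit vector. It is therefore 1-Lipschitz in $s$, and by symmetry in $r$. By (3), the rounds after round 0 carry mass at most $2N^{-2}$. Summing over cells and averaging over $\xi$ gives
$$h^2\big(P^{\mathrm{rob}}(\rho,U),P^{\mathrm{rob}}(\tilde\rho,U)\big)\le2h^2(p,\tilde p)+2h^2(q,\tilde q)+4N^{-2}.\tag{6}$$

**Hybrid argument.** Fix the steps that the machine submits when $f\equiv0$. Let $\phi_t$ and $\Omega$ be the resulting states and history law. Let $\phi_t^x$ and $\Omega^x$ be their counterparts when the same steps query $f_x$, and put $d_t^x=\|\phi_t^x-\phi_t\|_2$. We claim that
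$$\sum_xh^2(\Omega^x,\Omega)\le20TQ^2.\tag{7}$$
If no step is a query, the left side is zero. Otherwise $N\ge M$.

As in [16], a query step increases $d^x$ by at most $2\sqrt{w_x}$. Here $w_x$ is the probability that the query register holds $x$ in the run with $f\equiv0$. Other steps preserve $d^x$. Since $\sum_xw_x=1$, the triangle inequality gives $\sum_x(d_t^x)^2\le4Q^2$ for all $t$.

By (6), a step without queries contributes at most $16Q^2+4$ to the sum over $x$ of the right side of (5).

In a query step, every basis state whose query register differs from $x$ is invariant in both runs. These states contribute at most $(d_{t-1}^x)^2$. The remaining states have mass $w_x$ in one run and at most $2w_x+2(d_{t-1}^x)^2$ in the other. Summed over $x$, the step contributes at most $12Q^2+3$. This proves (7).

**Conclusion.** Let $r_x$ be the probability that the machine queries $x$ classically when $f\equiv0$. At most $6Q$ items have $r_x\ge1/6$. For any other item, the deterministic machine submits the same steps on $f_x$ as on $f\equiv0$. Its acceptance probabilities then differ by at most $r_x+h(\Omega^x,\Omega)$, so $h(\Omega^x,\Omega)\ge1/6$. By (7), $(M-6Q)/36\le20TQ^2$, and hence $M\le726\,TQ^2$. ∎

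### C.4 Proof of Lemma 4

Write $z=(\rho,U)$ and $z_t=(\rho_t,U_t)$. Choose $\delta>0$ so small that:

- the closed $\|\cdot\|_\infty$-balls of radius $\delta$ around the $z_t$ are disjoint;
- every nonzero entry of every $U_t$ has modulus greater than $2\delta$;
- on the ball around $z_t$, both occupancies are entrywise at least $1-\epsilon$ times those of $z_t$.

Define the player's part by
$$E(z)=(1-\epsilon)\sum_t\Big(1-\frac{\|z-z_t\|_\infty}{\delta}\Big)_+W_t .$$
This is a partial coupling of the occupancies of $z$, and it is Lipschitz in $z$. On the ball around $z_t$, the graph $G_\delta(U)$ contains $G_0(U_t)$. Hence $E(z)$ is supported within the $\delta$-cells of $U$.

Subtract the row and column sums of $E(z)$ from $(p,q)$. The result is an admissible input for $\sigma=\delta/2$. Let $P(z)$ be $E(z)$ plus the output of Algorithm 1 on this input. By Appendix C.2, $P(z)$ is an indifferent coupling of $(p,q)$, and clearly $P(z_t)\ge(1-\epsilon)W_t$.

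The input is Lipschitz in $z$, so (4) gives $\|P(z)-P(\tilde z)\|_1\le c\,\|z-\tilde z\|_\infty^{1/2}$ for some constant $c$. In all other dimensions, use $P^{\mathrm{rob}}$. The resulting theory satisfies the bound of Theorem 4 with $\max\{28,c\}$ in place of 28, so it is robust. ∎

### C.5 Proof of Theorem 6

Fix a machine and a sufficiently long input of length $n$. The number of steps $T$, the number of qubits $\log_2N$, and the total number $g$ of gates are polynomial in $n$.

Every amplitude is a Gaussian integer divided by a power of $\sqrt2$ that is at most $2^{g/2}$. By summing over computational paths, it can be computed exactly in polynomial time with a PP oracle [17]. In particular, nonzero occupancies are at least $2^{-g}$.

**The player.** Put $\epsilon=1/(40T)$, and choose an integer $R=\mathrm{poly}(n)$ with $2N(1-\epsilon)^R\le\epsilon$. Consider one step $(\rho,U)$, and let $d$ be the graph distance in $G_0(U)$. For vertices $u,k$ of this graph, define
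$$w_u(k)=(1-\epsilon)^{d(u,k)}\,\mathbf 1[d(u,k)\le R],\qquad Z_u=\sum_kw_u(k)\ge1,\qquad\kappa_u=w_u/Z_u .$$
If $i$ and $j$ are adjacent, then
$$|w_i(k)-w_j(k)|\le\epsilon\,(w_i(k)+w_j(k))+(1-\epsilon)^R .$$
Summing over $k$ gives $\|w_i-w_j\|_1\le3\epsilon\max\{Z_i,Z_j\}$. Therefore
$$\|\kappa_i-\kappa_j\|_1\le\frac{2\|w_i-w_j\|_1}{\max\{Z_i,Z_j\}}\le6\epsilon .$$
Let $\mu=\sum_ip_i\kappa_i$ and $\nu=\sum_jq_j\kappa_j$, where $i$ ranges over inputs and $j$ over outputs. Averaging the last bound over the coupling of Lemma 1 gives $\|\mu-\nu\|_1\le6\epsilon$. Define
$$W(i,j)=\sum_k\frac{p_i\,\kappa_i(k)\;q_j\,\kappa_j(k)}{\max\{\mu(k),\nu(k)\}} .$$
Its row sums are at most $p$, its column sums are at most $q$, and it is supported within $0$-cells. Its total mass is $\sum_k\min\{\mu(k),\nu(k)\}\ge1-3\epsilon$.

**Removing the opponent.** Let $W_t$ be this matrix for step $t$, and let $p^t$ be the occupancy before that step. Equal pairs $(\rho,U)$ receive equal matrices, so Lemma 4 gives an indifferent and robust theory with $P_t\ge(1-\epsilon)W_t$ for all $t$. A DQP machine must be correct under this theory.

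Given the history, assign each transition $(i,j)$ at step $t$ independently to the player with probability $(1-\epsilon)W_t(i,j)/P_t(i,j)$, and otherwise to the opponent. Each step goes to the opponent with probability at most $4\epsilon$. The probability that the machine accepts and the opponent never acts is
$$Y=\sum_{\text{accepted }(v_0,\dots,v_T)}\ \prod_{t=1}^T\frac{(1-\epsilon)W_t(v_{t-1},v_t)}{p^t_{v_{t-1}}} .$$
This is at most the acceptance probability and falls short of it by at most $4\epsilon T=1/10$. Thus $Y>0.56$ on yes-instances and $Y\le1/3$ on no-instances.

**Counting hierarchy.** Adjacency in $G_0(U)$ is decidable in $\mathsf P^{\mathsf{PP}}$. For $r\le R$, the predicate $d(u,k)\le r$ is in $\mathsf{NP}^{\mathsf{PP}}$, by guessing a path.

From the weights $w_u(k)$, we obtain $Y$ through four nested layers of exponential sums: first $Z_u$, then $\mu$ and $\nu$, then $W_t$, and finally $Y$. Between the layers there are only polynomially many products, quotients and maxima. All quantities are nonnegative, and the nonzero ones lie between $2^{-\mathrm{poly}(n)}$ and $2^{\mathrm{poly}(n)}$. Polynomially many bits of precision therefore give $Y$ with relative error below $1/100$.

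An exponential sum of nonnegative integers of polynomial length, each computable in polynomial time with an oracle $\mathcal O$, is a $\#\mathsf P^{\mathcal O}$ function. Each layer thus adds one level of the counting hierarchy. Comparing the estimate of $Y$ with $1/2$ proves $\mathsf{DQP}\subseteq\mathsf{CH}$.

**Polynomial space.** For $\mathsf{DQP}^*$ we simulate the single theory $P^{\mathrm{rob}}$, treating finitely many inputs separately. Algorithm 1 ends by round $K=g+2$. As a function of $\xi$, the sum $\sum_kW_k$ is piecewise constant with at most $(K+1)N^2$ breakpoints. Replacing $\xi$ by a uniform grid of $2^r$ points therefore causes an error of at most $\mathrm{poly}(N,K)2^{-r}$.

For each grid point, adjacency in $G_{\tau_k}(U)$ is decidable exactly in polynomial space. By Savitch's theorem, so is membership in a cell. Any entry of $W_k$, $a^{k+1}$ or $b^{k+1}$ can then be computed in polynomial space by recursive calls for entries of $a^k$ and $b^k$. The recursion has polynomial depth.

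We round entries down to $r$ bits. By the Lipschitz bounds of Appendix C.2, the total error is again at most $\mathrm{poly}(N,K)2^{-r}$. Since nonzero occupancies are at least $2^{-g}$, a polynomial $r$ gives every transition probability to within $1/(100\,TN)$. Summing over all histories gives the acceptance probability to within $1/10$ in polynomial space. ∎
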